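# Convergence of Belief Propagation for Portfolio Optimization with Independent Symmetric Returns and No Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shinzato and Yasuda proposed a belief propagation algorithm for portfolio optimization that was meant to work for every return distribution, but they did not show that it converges. We prove convergence for the mean-variance model when the assets are independent and the returns of each asset are i.i.d., symmetric about zero, and almost surely nonzero. Let there be $N$ assets and $p\ge\alpha N$ periods, with $\alpha>1$ fixed. With probability $1-p^{-1+o(1)}$, uniformly over all such laws, the undamped iteration converges from every initial condition to an exactly optimal portfolio. The convergence is geometric, at a rate that depends on the sample. No moment is assumed, so Cauchy returns are included. On the same event, a damped variant with one modified equation converges for every convex cost whose minimum is attained. Both results follow from a spectral inequality for the return matrix rescaled by the algorithm's own variances.

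## Introduction

Portfolio selection in the sense of Markowitz [1] minimizes a risk estimated from past returns. When the numbers of assets and periods are comparable, the problem can be treated as a disordered system, as in the replica analysis of Ciliberti and Mézard [2]. Shinzato and Yasuda [3] derived from the Bethe free energy an iteration for a given return set. Their goal was a method valid for all costs and all return distributions. They showed that its fixed point is exact in the mean-variance model, and they left open for which costs and returns it succeeds. Heavy tails are central to this question, since real returns may lack a fourth moment [4].

Their iteration is a form of approximate message passing (AMP) [5–7]. The rigorous theory of AMP mostly concerns a fixed number of steps in the limit of large size [8], and has recently reached a fourth-moment tail condition [9]. Quadratic costs with light-tailed matrices are treated in [10, 11]. The closest work is that of Rangan, Schniter, Fletcher and Sarkar [12]. They prove that the variances converge in the Gaussian linear model, relate AMP to primal-dual methods, and give stability conditions involving the singular values and the amount of damping. Whether the undamped iteration is stable on a heavy-tailed matrix is not decided there. For such matrices the optimizer itself has been studied by the replica method [13]. There is reason to expect the iteration to fail: its derivation treats every squared return as negligible compared with $N$.

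We show that it nevertheless converges, with high probability, in the mean-variance model with independent assets whose returns are i.i.d., symmetric and nonzero, provided $p/N\ge\alpha>1$. The variance equations perform a Sinkhorn-type scaling [14] of the squared returns, and we prove that this scaling pulls the whole spectrum into the stability region, however heavy the tails. We then give a variant for general convex costs, and examples showing which ingredients are needed.

## Model Setting

Let $X=(x_{k\mu})$ be the $N\times p$ return matrix and put $A=X/\sqrt N$. For a convex cost $R:\mathbb R\to\mathbb R$ we minimize

$$
H(w)=\sum_{\mu=1}^pR\big((A^{\rm T}w)_\mu\big)+\frac\lambda2|w|^2
\quad\text{subject to}\quad\sum_{k=1}^Nw_k=N. \tag{1}
$$

The problem of [3] has $\lambda=0$. We allow any $\lambda\ge0$.

For the mean-variance cost $R(u)=u^2/2$, the algorithm consists of the variance equations

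$$
\tilde\chi^t_{u\mu}=\sum_kA_{k\mu}^2\chi^t_{wk},\quad
\chi^t_{u\mu}=\frac1{1+\tilde\chi^t_{u\mu}},\quad
\tilde\chi^t_{wk}=\sum_\mu A_{k\mu}^2\chi^t_{u\mu},\quad
\chi^{t+1}_{wk}=\frac1{\lambda+\tilde\chi^t_{wk}} \tag{2}
$$

and the equations for the means

$$
m^t_{u\mu}=-\chi^t_{u\mu}\big((A^{\rm T}m^t_w)_\mu-\tilde\chi^t_{u\mu}m^{t-1}_{u\mu}\big), \tag{3}
$$

$$
m^{t+1}_{wk}=\chi^{t+1}_{wk}\big((Am^t_u)_k+\tilde\chi^t_{wk}m^t_{wk}+\tilde m^t\big). \tag{4}
$$

The scalar $\tilde m^t$ enforces the budget. For $\lambda=0$ these are the equations of [3], run with the usual AMP time indices. We have set the inverse temperature to one, since it scales out without changing $m_w^t$. An initial condition consists of positive variances $\chi_w^0$, a portfolio $m_w^0$ meeting the budget, and any $m_u^{-1}$.

For a general convex cost we keep (2) and (4), put $\tau^t_\mu=1+2\tilde\chi^t_{u\mu}$, and replace (3) by

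$$
\begin{aligned}
u^t_\mu&=\arg\min_u\Big\{R(u)+\frac{\big(u-(A^{\rm T}m^t_w)_\mu+\tau^t_\mu m^{t-1}_{u\mu}\big)^2}{2\tau^t_\mu}\Big\},\\
m^t_{u\mu}&=m^{t-1}_{u\mu}+\frac2{\tau^t_\mu}\big(u^t_\mu-(A^{\rm T}m^t_w)_\mu\big).
\end{aligned} \tag{5}
$$

This is a midpoint rule: $-(m^t_{u\mu}+m^{t-1}_{u\mu})/2\in\partial R(u^t_\mu)$. For $R(u)=u^2/2$ it is exactly (3). *Damping* by $\theta$ means that, after each sweep, the pair $(m_w,m_u)$ is set to $\theta$ times its new value plus $1-\theta$ times its old value.

We make one probabilistic assumption.

**(A)** The rows of $X$ are independent, and the law of each row is invariant under permutations and sign changes of its entries.

This covers independent assets with i.i.d. symmetric returns. The law may differ between assets and may depend on $N$ and $p$.

Call $X$ *admissible* if $\lambda>0$, or if for every nonempty set $S$ of assets there are more than $|S|$ periods in which some asset of $S$ has a nonzero return. This is automatic when $p>N$ and no return is zero.

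**Theorem 1.** *Fix $\alpha>1$. There is a function $\varepsilon(p)=p^{-1+o(1)}$, depending only on $\alpha$, with the following property. Let $p\ge\alpha N$ and $\lambda\ge0$, and assume (A). Outside an event of probability at most $\varepsilon(p)$, if $X$ is admissible, then for every initial condition:*

*(i) For the mean-variance cost, the undamped iteration (2)–(4) converges geometrically to a minimizer of (1).*

*(ii) For every convex $R$ such that (1) has a minimizer, and every $\theta\in(0,1)$, the iteration (2), (5), (4) damped by $\theta$ converges to a minimizer.*

For admissible $X$, the variances $\chi^t_{wk}$ and $\chi^t_{u\mu}$ have positive limits $a_k$ and $b_\mu$ (Lemma 1). Define

$$
M_{k\mu}=\sqrt{a_k}\,A_{k\mu}\sqrt{b_\mu},\qquad
J=\begin{pmatrix}0&M\\M^{\rm T}&0\end{pmatrix},\qquad
\Delta={\rm diag}\Big(\sum_jJ_{ij}^2\Big).
$$

**Theorem 2.** *Under the assumptions of Theorem 1, outside an event of probability at most $\varepsilon(p)$, if $X$ is admissible then*

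$$
I+\Delta-J\succ0. \tag{6}
$$

*In particular $\|M\|<2$, since $\Delta\preceq I$.*

Appendix A derives Theorem 1 from (6). Appendices B and C prove Theorem 2.

Three remarks are in order. First, the limit $t\to\infty$ is taken at fixed $N$, and the failure probability is uniform over all laws. Atoms at zero are allowed. If the entries are i.i.d. and vanish with a fixed probability $q<1$, a union bound shows that $X$ is inadmissible with probability at most $\sum_{s\ge1}(p^2q^{p-N})^s$, which is exponentially small.

Second, (6) is easy on a rooted tree, whatever the weights. There,

$$
z^{\rm T}(I+\Delta-J)z\ \ge\ z_{\rm root}^2+\sum_{e}\big(z_{{\rm child}(e)}-J_ez_{{\rm parent}(e)}\big)^2 .
$$

The difficulty is that our graph is complete bipartite, its weights may occupy any number of scales, and each weight depends on the whole sample.

Third, primal-dual methods converge on any matrix if their steps are conservative enough [15]. The content of Theorem 1 is that the steps chosen by belief propagation itself are safe. As shown below, they leave very little room.

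## Application

**Linear estimation.** Remove the budget, so that $\tilde m^t=0$. In (3), replace $A^{\rm T}m_w^t$ by $A^{\rm T}m_w^t-\bar u$ for a data vector $\bar u$. This is generalized AMP [7] with a Gaussian prior and Gaussian noise.

**Corollary 3.** *Let $\lambda>0$, let the entries of $X$ be i.i.d. and symmetric, and let $\max(p/N,N/p)\ge\alpha>1$. With probability at least $1-\varepsilon(\max(N,p))$, this iteration converges geometrically to $(AA^{\rm T}+\lambda I)^{-1}A\bar u$, for every $\bar u$ and every start.*

*Proof.* By Lemma 2 it suffices to check (6). For $p\ge\alpha N$ this is Theorem 2. For $N\ge\alpha p$, apply Theorem 2 to $A^{\rm T}/\sqrt\lambda$ with ridge parameter one. Its limiting variances are $(b,\lambda a)$, so its rescaled matrix is $M^{\rm T}$. ∎

In the rest of this section $\lambda=0$ and $R(u)=u^2/2$.

**Asymmetric returns.** Suppose the assets are independent and the returns of each are i.i.d. with an arbitrary atomless law. The differences $x_{k,2\mu}-x_{k,2\mu-1}$ satisfy (A) and are nonzero. Thus Theorem 1 applies to the differenced return set whenever $\lfloor p/2\rfloor\ge\alpha N$.

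**The margin is thin.** For independent fair $\pm1$ returns with $p/N\to\alpha$, we have $M=X/\sqrt p$, and (6) says $\|M\|^2<2(1+N/p)$. Since $\|M\|\to1+\alpha^{-1/2}$ [16], the slack tends to $(1-\alpha^{-1/2})^2$. No constant below $2$ can bound $\|M\|$ for all $\alpha>1$.

**The individual variances are needed.** It is common to replace $x_{k\mu}^2$ in (2) by its mean. Take i.i.d. symmetric returns of unit variance with $s^4\,\mathbb P(|x|>s)\to\infty$, such as a normalized Student law with three degrees of freedom. Let $p/N\to\alpha>1$. The simplified equations have the fixed point $a=N/(p-N)$, $\tau=1+2a$. For $w=e_{2k-1}-e_{2k}$ and a suitable choice of $y=\pm e_\mu$, the quadratic form (9) below equals

$$
\frac2a+\frac\tau2-\frac{|x_{2k-1,\mu}-x_{2k,\mu}|}{\sqrt N}.
$$

There are of order $N^2$ independent differences, and each exceeds $s$ in modulus with probability at least $\mathbb P(|x|>s)/2$. So one of these values is negative with probability tending to one. By Lemma 2(c), the iteration with these fixed variances then fails to converge from almost every start. The iteration (2)–(4) converges on the same data with high probability.

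**Uncorrelated returns are not enough.** Let $X$ be block diagonal, with $4\times8$ blocks of independent fair signs. Its entries are independent and symmetric, but its rows are not exchangeable. The nonzero entries of $M$ are $\pm1/\sqrt8$, and $\Delta$ equals $1$ on assets and $1/2$ on periods. With probability tending to one, two blocks contain only plus signs. Take constant unit vectors on the assets and on the periods of the first block, and their negatives on the second. The asset part sums to zero, and each block contributes $2-4+3/2<0$ to the form in (6). By Lemma 2(c), the iteration started at its limiting variances fails to converge for almost all initial means.

## Conclusion

For the mean-variance model with $p/N\ge\alpha>1$, the algorithm of [3] converges with high probability for every admissible return set drawn under (A), with no condition on the tails. The same spectral inequality makes a damped midpoint variant converge for all convex costs whose minimum is attained.

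Three questions remain open. A sweep costs $O(Np)$ operations, but we do not bound the number of sweeps, so the total cost $O(N^2)$ suggested in [3] is not established. We do not analyze the original update of [3] for nonquadratic costs. We also do not know whether symmetry can be weakened to a zero mean.

## Appendix A: Proof of Convergence

This appendix is deterministic. Write $P_{k\mu}=M_{k\mu}^2$. The monotonicity argument in the first lemma is standard; compare [12].

**Lemma 1.** *Let $X$ be admissible.*

*(a) The equations*

$$
a_k^{-1}=\lambda+\sum_\mu A_{k\mu}^2b_\mu,\qquad b_\mu^{-1}=1+\sum_kA_{k\mu}^2a_k \tag{7}
$$

*have a unique positive solution, and (2) converges to it geometrically. Moreover,*

$$
\sum_\mu P_{k\mu}=1-\lambda a_k\le1,\qquad\sum_kP_{k\mu}=1-b_\mu<1. \tag{8}
$$

*(b) Let $(a^S,b^S)$ be the solution after deleting a set $S$ of assets. Then $b^S\ge b$ and $\sum_\mu(b^S_\mu-b_\mu)\le|S|$.*

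*Proof.* (a) With $a_k=e^{s_k}$, solutions are the critical points of

$$
\Psi(s)=\sum_\mu\log\Big(1+\sum_kA_{k\mu}^2e^{s_k}\Big)+\sum_k(\lambda e^{s_k}-s_k).
$$

If $\lambda>0$, then $\Psi$ is coercive. If $\lambda=0$, let $\partial S$ be the set of periods in which some asset of $S$ has a nonzero return. Up to an additive constant, the first sum is at least

$$
\int_0^\infty|\partial\{k:s_k>h\}|\,dh\ \ge\ \sum_ks_k^++\max_ks_k^+ .
$$

So $\Psi$ is again coercive, and a solution exists. Equation (8) follows from (7).

The map $F:\chi_w^t\mapsto\chi_w^{t+1}$ preserves order and satisfies $F(\kappa a)<\kappa F(a)$ coordinatewise for $\kappa>1$. If two fixed points had $\kappa=\max_ka_k'/a_k>1$, then $a'\le F(\kappa a)<\kappa a$, a contradiction. Hence the fixed point is unique.

Any start lies between $a/\kappa$ and $\kappa a$ for some $\kappa$. The orbits of these two vectors converge monotonically to fixed points, hence to $a$, and they enclose the given orbit. In logarithmic coordinates the Jacobian of $F$ at $a$ is $PP^{\rm T}$. Its row sums are below one by (8), so the convergence is geometric.

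(b) Deletion preserves admissibility. The reduced map sends the restriction of $a$ to a vector that is no larger. Iterating gives $a^S\le a$, and therefore $b^S\ge b$. By (8),

$$
\sum_\mu(b^S_\mu-b_\mu)=\sum_k(1-\lambda a_k)-\sum_{k\notin S}(1-\lambda a^S_k)\le|S|.\qquad∎
$$

Let $\mathcal L=\{w:\sum_kw_k=0\}$, or $\mathcal L=\mathbb R^N$ if there is no budget. Put $\sigma={\rm diag}(1/a_k-\lambda/2)$ and $\tau={\rm diag}(2/b_\mu-1)$, and define

$$
V(w,y)=w^{\rm T}\sigma w-w^{\rm T}Ay+\tfrac12y^{\rm T}\tau y\qquad\text{on }\mathcal L\times\mathbb R^p. \tag{9}
$$

By (8), in the coordinates $w_k/\sqrt{a_k}$ and $y_\mu/\sqrt{b_\mu}$, the form $2V$ has matrix $I+\Delta-J$. Theorem 1 therefore follows from Theorem 2 and the next lemma.

**Lemma 2.** *Let $X$ be admissible. Allow each period its own convex cost $R_\mu$, and suppose a minimizer exists. Call the costs quadratic if $R_\mu(u)=(u-\bar u_\mu)^2/2$.*

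*(a) If $V$ is positive definite and the costs are quadratic, the undamped iteration converges geometrically to a minimizer.*

*(b) If $V$ is positive definite and $0<\theta<1$, the damped iteration converges to a minimizer.*

*(c) Let the costs be quadratic. Hold the variances fixed, at (7) or at any values with $\sigma,\tau\succ0$. If the corresponding $V$ takes a negative value, the undamped iteration fails to converge from almost every start.*

*Proof.* Write one undamped sweep as $\Phi_t:(m_w^t,m_u^{t-1})\mapsto(m_w^{t+1},m_u^t)$. Its fixed points $(w,y)$ are characterized by

$$
-y_\mu\in\partial R_\mu((A^{\rm T}w)_\mu),\qquad Ay-\lambda w\perp\mathcal L .
$$

These are the optimality conditions. Thus fixed points exist, and they do not depend on the variances.

Consider a sweep $\Phi$ with fixed variances. Let $(w,y)$ be the difference of two states, $(w',y')$ the difference of their images, and $u$ the difference of the two vectors computed in (5). Equations (5) and (4) give

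$$
\tfrac12\tau(y'-y)=u-A^{\rm T}w,\qquad
\sigma(w'-w)+\tfrac\lambda2(w'+w)-Ay'\perp\mathcal L. \tag{10}
$$

Take inner products with $y'+y$ and $w'+w$, respectively, and add. This yields

$$
V(w',y')-V(w,y)=u^{\rm T}(y'+y)-\tfrac\lambda2|w'+w|^2\le0. \tag{11}
$$

The inequality holds because $-(y'+y)/2$ is a difference of subgradients at two points whose difference is $u$.

(a) Now $u=-(y'+y)/2$, and $\Phi$ is affine, with linear part $T$. By (11), $T$ is nonexpansive in the norm $\sqrt V$. Suppose that $(w,y)$ is a complex eigenvector with eigenvalue $\zeta\ne1$, $|\zeta|=1$. The Hermitian version of (11) gives $(1+\zeta)y=0$ and $\lambda(1+\zeta)w=0$.

If $\zeta\ne-1$, then $y=0$ and $\lambda w=0$. By (10), $w'=w$, so $w=0$, a contradiction. If $\zeta=-1$, take the eigenvector real. Then $u=0$, and (10) gives

$$
y^{\rm T}\tau y=w^{\rm T}Ay=2w^{\rm T}\sigma w .
$$

Hence $V(w,y)=0$, again a contradiction.

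The eigenvalue $1$ has no nontrivial Jordan block, since the powers of $T$ are bounded. So $T$ has spectral radius below one on the quotient by $Z=\ker(T-I)$. The linear parts $T_t$ of $\Phi_t$ fix $Z$ pointwise and converge to $T$. In a suitable norm on the quotient, they are eventually uniform strict contractions. Thus the error modulo $Z$ decays geometrically. Each increment is $T_t-I$ applied to the error, so it decays geometrically too. The iterates therefore converge geometrically to a fixed point.

(b) We use the Krasnosel'skii–Mann argument. Let $V_t$ be the form associated with $\Phi_t$. By Lemma 1, for large $t$ it is positive definite and $V_{t+1}\le(1+\delta_t)V_t$, with $\sum_t\delta_t<\infty$. For the states $z^t$ and any fixed point $z^*$, (11) gives

$$
V_t(z^{t+1}-z^*)\le V_t(z^t-z^*)-\theta(1-\theta)V_t(\Phi_tz^t-z^t).
$$

It follows that $V_t(z^t-z^*)$ converges, that $z^t$ is bounded, and that $\Phi_tz^t-z^t\to0$. A sweep is jointly continuous in the state and the variances, so any cluster point is a fixed point. Choosing that point as $z^*$ proves convergence.

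(c) The difference $(w,y)$ of two fixed points satisfies $y=-A^{\rm T}w$ and $|y|^2+\lambda|w|^2=0$. Hence $V(w,y)\ge0$. By (11), a start with $V(z^0-z^*)<0$ cannot converge. The convergent starts form an affine subspace, which must therefore be proper. ∎

## Appendix B: Cavity Analysis of the Variances

From now on $p$ is large, and $c,C>0$ denote constants depending only on $\alpha$. Put

$$
\eta=\tfrac12(1-1/\alpha),\qquad\Lambda=\log p,\qquad\ell=\lceil\Lambda^2\rceil,\qquad L_*=\lceil24\Lambda/\eta^2\rceil .
$$

By (A), we may condition on the ordered magnitudes $s_{k1}\ge\dots\ge s_{kp}$ of each row of $A$. Then $|A_{k,\pi_k(j)}|=s_{kj}$, where the $\pi_k$ are independent uniform permutations. The signs are independent and fair, and independent of the permutations. We view $(k,\mu)$ as an edge of the complete bipartite graph and call $\pi_k^{-1}(\mu)$ its *rank*. The quantities $a,b,P$ depend only on the permutations.

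For admissible $X$, define

$$
G=\{\mu:b_\mu\ge\eta/2\},\qquad G^S=\{\mu:b^S_\mu\ge\eta\}.
$$

By (8), $\sum_\mu b^S_\mu\ge p-N\ge2\eta p$. Together with $b^S_\mu\le1$ and Lemma 1(b), this gives

$$
|G^S|\ge\eta p,\qquad|G^S\setminus G|\le2|S|/\eta. \tag{12}
$$

The set $G^S$ is determined by the rows outside $S$.

Let $n_k(j)$ count the indices $i\le j$ with $\pi_k(i)\in G$. Let $L_k$ be the least $L\ge1$ such that $n_k(j)\ge\eta j/2$ for all $L\le j\le p$. It exists because $|G|\ge\eta p$.

**Lemma 3.** *For admissible $X$ and every asset $k$,*

$$
P_{k,\pi_k(j)}\le\frac{4L_k}{\eta^2j}\quad(1\le j\le p),\qquad
\sum_\mu P_{k\mu}\Big(1-\frac{P_{k\mu}}3\Big)\Big(1-\frac{b_\mu}2\Big)\le e^{-c/L_k}. \tag{13}
$$

*Proof.* For $j<L_k$, the first bound follows from $P_{k\mu}\le1$. For $j\ge L_k$, the periods of $G$ with rank at most $j$ give

$$
1\ge\sum_\mu P_{k\mu}\ge\frac{\eta j}2\cdot\frac\eta2\,a_ks_{kj}^2\ge\frac{\eta^2j}4P_{k,\pi_k(j)} .
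$$

The sum in the second bound is at most $\sum_\mu P_{k\mu}-\frac16\sum_\mu P_{k\mu}(P_{k\mu}+b_\mu)$. We may assume $\sum_\mu P_{k\mu}>1/2$. If the ranks below $L_k$ carry mass at least $1/4$, then $\sum_\mu P_{k\mu}^2\ge1/(16L_k)$. Otherwise the remaining ranks carry mass at least $1/4$. Summation by parts, with $s_{k,p+1}=0$, gives

$$
\sum_{\mu\in G}A_{k\mu}^2=\sum_jn_k(j)(s_{kj}^2-s_{k,j+1}^2)\ge\frac\eta2\sum_{j\ge L_k}s_{kj}^2 .
$$

Hence $\sum_\mu P_{k\mu}b_\mu\ge(\eta/2)^3a_k\sum_{j\ge L_k}s_{kj}^2\ge\eta^3/32$. In every case the sum is at most $1-c/L_k$. ∎

The next lemma bounds each $L_k$ by a multiple of $\log p$. That alone would be too weak for Appendix C, so it also shows that many of them are unlikely to be large together.

**Lemma 4.** *(a) The probability that $X$ is admissible and $\max_kL_k>L_*$ is at most $1/p$.*

*(b) Fix at most $\ell$ edges, let $S$ be the set of assets they touch, and condition on their ranks. The probability that $X$ is admissible, $\max_kL_k\le L_*$ and $\sum_{k\in S}L_k>\Lambda^{5/2}$ is at most $e^{-c\Lambda^{5/2}}$.*

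*Proof.* (a) Condition on the rows other than $k$, which we may assume form an admissible matrix. If $L_k>L_*$, then $n_k(j)<\eta j/2$ for some $j\ge L_*$. By (12), at most $\eta j/2+2/\eta\le3\eta j/4$ of the first $j$ values of $\pi_k$ lie in $G^{\{k\}}$. The mean of this count is at least $\eta j$. Hoeffding's inequality for sampling without replacement [17] bounds the probability by $e^{-\eta^2j/8}\le p^{-3}$. Sum over $j$ and $k$.

(b) Condition also on the rows outside $S$. Fix the values $j_k=L_k-1$ for $k\in S$. There are at most $L_*^\ell$ choices, and their sum $Q$ satisfies $\Lambda^{5/2}-\ell\le Q\le\ell L_*$.

Reveal one at a time the values $\pi_k(i)$, for $k\in S$ and $i\le j_k$, skipping those fixed by the conditioning. There are at least $Q-\ell$ draws. Call a draw a success if it is a period of $G^S$ that has not yet been revealed or fixed. Given the past, each draw succeeds with probability at least

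$$
(\eta p-\ell L_*-\ell)/p\ge3\eta/4 .
$$

Minimality of $L_k$ gives $n_k(j_k)\le\eta j_k/2$. By (12), the number of successes on the event in question is therefore at most

$$
\eta Q/2+2\ell/\eta\le\tfrac58\eta(Q-\ell).
$$

Comparison with a binomial variable bounds its probability by $e^{-\eta^2(Q-\ell)/32}$. The factor $L_*^\ell\le e^{C\Lambda^2\log\Lambda}$ is absorbed by decreasing $c$. ∎

Call an edge *heavy* if its rank is at most $\ell^{29}$, and *light* otherwise. Put $r=\lceil\Lambda^{3/4}\rceil$. Any $E$ given edges are all heavy with probability at most $(\ell^{29}/p)^E$. So the probability that some $v\le3r+3$ vertices span more than $v$ heavy edges is at most

$$
\sum_{v\le3r+3}(2p)^vv^{2(v+1)}(\ell^{29}/p)^{v+1}\le p^{-1}e^{Cr\log\ell}=p^{-1+o(1)} .
$$

Let $\Omega$ be the event that $X$ is admissible, $\max_kL_k\le L_*$, and no such vertex set exists. It depends only on the permutations, and

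$$
\mathbb P(X\text{ admissible},\ \Omega^c)\le p^{-1+o(1)}. \tag{14}
$$

On $\Omega$, (13) gives

$$
P_e\le\frac{C\Lambda}{{\rm rank}(e)}\ \text{ for every edge},\qquad P_e\le\ell^{-28}\ \text{ for every light edge}. \tag{15}
$$

On $\Omega$ there are also at most two nonbacktracking heavy walks with given endpoints and a given length at most $r$. Indeed, the union of three such walks would be connected, have at most $3r+3$ vertices, and hence contain at most one cycle. In such a graph, a nonbacktracking walk is determined by its endpoints, its length and its direction around the cycle.

## Appendix C: Proof of the Spectral Inequality

We use the weighted Ihara–Bass relation [18], which was applied to norms of inhomogeneous random matrices in [19]. The walk count adapts an idea of Mohanty, O'Donnell and Paredes [20] for random signings of regular graphs. Here it must handle unequal weights that depend on one another.

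### Reduction to a nonbacktracking matrix

For each edge $e$, define $\xi_e\in(-1,1)$ by $\xi_e/(1-\xi_e^2)=J_e$. It has the sign of the return, and its modulus depends only on the permutations. Since $\xi_e^2=P_e(1-\xi_e^2)^2$ and $P_e\le1$, we have $|\xi_e|\le(\sqrt5-1)/2$ and $\xi_e^2\ge P_e/3$. Consequently,

$$
|\xi_e|^{1/2}\le0.8,\qquad\xi_e^2\le P_e(1-P_e/3). \tag{16}
$$

Let $B$ act on functions of directed edges by

$$
(Bf)(i\to j)=\sum_{l\ne i}\xi_{jl}f(j\to l).
$$

**Lemma 5.** *If $B$ has spectral radius below one, then (6) holds.*

*Proof.* For $0\le s\le1$, define a symmetric matrix $K(s)$ by

$$
K_{ii}=1+\sum_j\frac{s^2\xi_{ij}^2}{1-s^2\xi_{ij}^2},\qquad K_{ij}=-\frac{s\xi_{ij}}{1-s^2\xi_{ij}^2}\quad(i\ne j).
$$

Suppose $K(s)z=0$ with $z\ne0$, and put $f(i\to j)=(z_j-s\xi_{ij}z_i)/(1-s^2\xi_{ij}^2)$. Then

$$
\sum_ls\xi_{jl}f(j\to l)=z_j=f(i\to j)+s\xi_{ij}f(j\to i).
$$

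Thus $f\ne0$ and $sBf=f$, a contradiction. Since $K(0)=I$, continuity gives $K(1)\succ0$. The off-diagonal part of $K(1)$ is $-J$, and its diagonal is at most that of $I+\Delta$. ∎

By (14), Lemma 5 and Markov's inequality, Theorem 2 follows once we show

$$
\mathbb E\big[\mathbf 1_\Omega\|B^\ell\|_{\rm F}^2\big]\le1/p, \tag{17}
$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Expand the square and average over the signs. This gives

$$
\mathbb E_{\rm signs}\|B^\ell\|_{\rm F}^2\le p\sum_{(\gamma,\gamma')}\prod_e|\xi_e|^{m_e}. \tag{18}
$$

The sum runs over pairs of nonbacktracking walks of length $\ell$, with a common start $o$ and a common end $o'$, in which every edge has even total multiplicity $m_e$. The factor $p$ accounts for the initial directed edge, which carries no weight.

Let $\Gamma$ be the union of the two walks. Write $v$ for its number of vertices, $E\le\ell$ for its number of edges, $g=E-v+1$, and $S$ for its set of assets. Call the pair *regular* if

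$$
g\le\Lambda^{5/4}\qquad\text{and}\qquad\sum_{k\in S}L_k\le\Lambda^{5/2}.
$$

### Irregular pairs

Here we average over the permutations. On $\Omega$, by (15) and (16), a pair has weight at most $\prod_{e\in\Gamma}C\Lambda/{\rm rank}(e)$. The ranks within a row are sampled uniformly without replacement, and the rows are independent. So this product has expectation at most $(C\Lambda^2/p)^E$. If the second regularity condition fails, Lemma 4(b) supplies a further factor $e^{-c\Lambda^{5/2}}$.

There are at most $(2p)^v(\ell+1)^{2\ell+2}$ pairs with $v$ vertices, and $p^{v-E}=p^{1-g}$. Summing over $v$ and $g$, the expected total weight of irregular pairs on $\Omega$ is at most

$$
p\,e^{C\Lambda^2\log\Lambda}\big(p^{-\Lambda^{5/4}}+e^{-c\Lambda^{5/2}}\big)\le p^{-3}. \tag{19}
$$

### Regular pairs

Fix permutations in $\Omega$. We first count walks on a given graph, and then sum over graphs.

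*Walks on a given graph.* Fix $(\Gamma,o,o')$. Only $o$ and $o'$ can have degree one. Call these two vertices, and all vertices of degree at least three, *special*. They divide $\Gamma$ into *segments*, which are paths, possibly closed, with special endpoints and no special interior vertex.

If there are $q$ segments and $v_0$ special vertices, then $q-v_0=g-1$ and $2q\ge3v_0-4$. Hence $q\le3g+1$. Both walks consist of complete traversals of segments.

Call a segment light if it contains a light edge. Suppose the two walks together traverse light segments $j$ times. Treat each such traversal as one piece, and cut the remaining stretches into heavy pieces of length at most $r$. This produces at most $2j+2+2\ell/r$ pieces.

Given its starting vertex, a light piece is determined by its first edge. By Appendix B, a heavy piece is determined by its endpoint, its length and one of two choices. So $\ell^3$ symbols suffice to describe a piece or a blank, and the number of pairs is at most $\ell^{3(2j+2+2\ell/r)}$.

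Write the weight of a pair as

$$
\prod_{e\in\Gamma}\xi_e^2\cdot\prod_{e\in\Gamma}|\xi_e|^{(m_e-2)/2}\cdot\prod_{e\in\Gamma}|\xi_e|^{(m_e-2)/2}.
$$

By (16), the second product is at most $0.8^{2\ell-2E}$. By (15), a light edge has $|\xi_e|^{1/2}\le\ell^{-7}$. Each traversal of a light segment after its first two therefore contributes a factor at most $\ell^{-7}$ to the third product, which is thus at most $\ell^{-7(j-2q)^+}$.

Now sum over $j\le2\ell$, using $6j-7(j-2q)^+\le12q$ and $q+\ell/r\le C\Lambda^{5/4}$. The total weight of regular pairs with this $(\Gamma,o,o')$ is at most

$$
e^{C\Lambda^{5/4}\log\Lambda}\;0.8^{2\ell-2E}\prod_{e\in\Gamma}\xi_e^2. \tag{20}
$$

*The sum over graphs.* The isomorphism type of $(\Gamma,o,o')$, including its bipartition, is determined by the endpoints and lengths of its segments, the marked vertices, and the side containing $o$. There are at most $e^{C\Lambda^{5/4}\log\Lambda}$ types with $g\le\Lambda^{5/4}$.

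For each type, fix a spanning tree rooted at an asset, with edges directed away from the root. A childless vertex is $o$, $o'$, or an endpoint of an omitted edge. So there are at most $2g+2$ childless vertices.

Put $\varphi_\mu=1-b_\mu/2\in[1/2,1]$. With the constant $c$ of (13), define

$$
W(k\to\mu)=e^{c/L_k}\xi_{k\mu}^2\varphi_\mu,\qquad W(\mu\to k)=\xi_{k\mu}^2/\varphi_\mu .
$$

The weights $W$ leaving any vertex sum to at most one. For assets this follows from (13) and (16). For periods it follows from $\sum_kP_{k\mu}=1-b_\mu\le\varphi_\mu$. Summing from the leaves toward the root, the total of $\prod_{\rm tree}W$ over all embeddings of the type is therefore at most $N$.

In $\prod_{\rm tree}W$, a period with $n$ children contributes the factor $\varphi_\mu^{1-n}$, which is at least one unless $n=0$. An asset with a child contributes at least $e^{c/L_k}$. Each childless vertex costs at most a constant, and omitted edges have $\xi_e^2\le1$. Hence

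$$
\prod_{e\in\Gamma}\xi_e^2\le C^{2g+2}\exp\Big(-c\sum_{k\in S}\frac1{L_k}\Big)\prod_{\rm tree}W. \tag{21}
$$

If $E\le\ell/2$, then $0.8^{2\ell-2E}\le0.8^\ell\le e^{-c\Lambda^{3/2}}$. Suppose instead that $E>\ell/2$. All but at most $2g+2$ periods have an asset as a child, and these children are distinct. Thus $|S|\ge(v-2g-2)/2\ge\ell/5$. By the Cauchy–Schwarz inequality and regularity,

$$
\sum_{k\in S}\frac1{L_k}\ge\frac{|S|^2}{\Lambda^{5/2}}\ge\frac{\Lambda^{3/2}}{25}.
$$

In both cases we gain a factor $e^{-c\Lambda^{3/2}}$. By (20) and (21), the total weight of all regular pairs is at most

$$
N\exp\big(C\Lambda^{5/4}\log\Lambda-c\Lambda^{3/2}\big)\le p^{-3}. \tag{22}
$$

Equations (18), (19) and (22) give (17). All estimates are uniform in $\lambda$ and in the ordered magnitudes, so the conditioning can be removed. This proves Theorem 2, and with it Theorem 1. ∎
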